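\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\ba}{\bm{a}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The exact learning coefficient of low-rank latent-cluster regression\\ with overfitted order and rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

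\begin{document}
\maketitle

\begin{abstract}
\noindent
A mixture of reduced-rank regressions is singular in two ways when both the number of clusters and the rank are chosen too large. We determine the resulting asymptotics of the marginal likelihood for Gaussian, Bernoulli and negative binomial outcomes. Relative to the true likelihood, its logarithm is $-\lambda\log n+\beta\log\log n+O(1)$ in mean. The learning coefficient $\lambda$ is explicit for every symmetric Dirichlet prior on the weights, and $\beta$ is explicit except at one critical Dirichlet parameter $\alpha_*$. Below $\alpha_*$, the surplus components empty, and coefficient matrices and singular subspaces are estimated at rate $n^{-1/2}$. Above it, no component empties and the rate for component parameters is exactly $n^{-1/4}$. A second transition then governs the size of spurious singular values. Unlike the classical threshold of half the component dimension, $\alpha_*$ depends on the least true rank and on the number of surplus components, and it can stay bounded as the number of predictors grows.

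The results are for fixed dimensions, compactly supported priors, and bounded predictors whose support has an interior point. True clusters must differ in their nonbinary outcomes. Binary outcomes, and Gaussian outcomes of unknown variance, must have nonzero slopes. The fitted rank may exceed the true ranks by any amount. So may the number of components exceed the true number, unless Gaussian variances are estimated, in which case we impose a bound linear in the number of predictors.
\end{abstract}

\section{Introduction}

Studies with several outcomes and many correlated predictors often combine latent clustering with dimension reduction. The analyst must then choose two integers, the number $K$ of clusters and the rank $r$ of the regression within a cluster. Neither is known, so some of the fitted models are too large in both respects. This raises three questions. How much does the marginal likelihood charge for the excess? What does the posterior do with the surplus components? Are the cluster-specific coefficients, subspaces and ranks still estimated well?

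Huang and Kang \cite{HK} proposed such a model for Gaussian, Bernoulli and negative binomial outcomes, with multiplicative gamma process priors on the factors. They choose $(K,r)$ with a variational surrogate of Watanabe's information criterion. Their contraction theory takes the number of clusters to be correct and assumes identifiability, so it does not describe the larger models on the tuning grid.

Each kind of excess is understood separately. For a single reduced-rank regression, Aoyagi and Watanabe \cite{AW} computed the learning coefficient, which replaces half the parameter count in the Bayesian information criterion. For mixtures of regular, strongly identifiable $d$-dimensional components, Rousseau and Mengersen \cite{RM} showed that the Dirichlet parameter $\alpha=d/2$ separates emptying from duplication. The joint problem does not reduce to these two. When $\ell$ components share a true cluster, each may deviate from it by $n^{-1/4}$, while their weighted mean must be accurate to $n^{-1/2}$. That mean has $\ell$ times the surplus rank of one component. Two different matrix singularities therefore act at two scales.

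We solve this two-scale problem. Let $\lambda_{\rm RR}(s)$ be the learning coefficient of one regression with an intercept, true rank $r_0$ and fitted rank $s$. Under the assumptions of Section~\ref{sec:ass}, a true cluster of rank $r_0$ that is represented by $\ell$ components of rank $r$ contributes exactly
\begin{equation}\label{eq:intro}
\tfrac12\,\lambda_{\rm RR}\bigl(r_0+\ell(r-r_0)\bigr)+\tfrac{\ell}{2}\,\lambda_{\rm RR}(r)
\end{equation}
to the learning coefficient of the mixture. The assumptions ask for a compactly supported prior, a bounded design with interior, clusters that differ in their nonbinary outcomes, and certain nonzero slopes. They bound $K$ only when Gaussian variances are unknown.

The paper makes three contributions. First, we obtain the log marginal likelihood up to a bounded error, or up to $O(\log\log n)$ at the critical Dirichlet parameter. This gives the rates of the Bayes factors among models containing the truth, and consistent selection of $(K,r)$. Second, we describe the posterior on both sides of the critical value. Third, we give a Fourier argument that reduces the two-scale singularity to one-dimensional integrals, without resolution of singularities. The required identifiability is proved rather than assumed.

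Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:theory} states the results, which Section~\ref{sec:num} evaluates in examples. Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

Watanabe \cite{W09} established the general form of marginal likelihood asymptotics for analytic models and related it to prediction and to WAIC \cite{W10}. The coefficients must be found model by model, and they are the input to the singular BIC of Drton and Plummer \cite{DP}. For $K=1$ our formula agrees with that of \cite{AW}. A recent preprint \cite{Arcs} rederives that case by integration in singular value coordinates, which we also use. For mixtures, Yamazaki and Watanabe \cite{YW} gave upper bounds, and Aoyagi \cite{A10} treated the Vandermonde singularities of univariate normal mixtures. We know of no published exact coefficient for mixtures in which the rank of the components is also overfitted.

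The rate $n^{-1/4}$ in overfitted mixtures goes back to Chen \cite{Chen}. Gassiat and van Handel \cite{GvH} described the local geometry through the first two moments of the atoms near each true atom, and we follow that description. Do, Do and Nguyen \cite{DDN} studied strong identifiability for regression mixtures. An unknown Gaussian variance destroys this property \cite{HN}. To control it we adapt a moment comparison of Wu and Yang \cite{WY}. Devijver \cite{Dev} analyzed penalized rank and variable selection in Gaussian regression mixtures.

Two further tools are classical. We bound small-ball probabilities by Fourier smoothing, after Esseen \cite{Ess}, and we pass from prior mass to the posterior by tests, as in \cite{GGV}.

\section{The Low-Rank Latent-Cluster Model and Its Prior}\label{sec:model}

\subsection{Mixed-response likelihood}

We observe independent copies of $(X,Y)$, with $X\in\R^p$ and $q$ outcomes. As in \cite{HK}, the conditional density is
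\[
f_\theta(y\mid x)=\sum_{k=1}^K\pi_k\,f\bigl(y\mid\eta_k(x),\psi\bigr),\qquad
\eta_k(x)=\mu_k+B_k^\top x,\qquad B_k=L_kR_k^\top,
\]
where $L_k\in\R^{p\times r}$, $R_k\in\R^{q\times r}$ and $f(y\mid\eta,\psi)=\prod_jf_j(y_j\mid\eta_j,\psi_j)$. Each factor is Gaussian with mean $\eta_j$ and variance $\psi_j$, Bernoulli with logit $\eta_j$, or negative binomial:
\[
f_j(y\mid\eta_j,\psi_j)=\frac{\Gamma(y+\psi_j)}{y!\,\Gamma(\psi_j)}\,\frac{e^{y\eta_j}}{(1+e^{\eta_j})^{y+\psi_j}} .
\]
The dispersions $\psi_j$ are shared by the components, and each may be known or unknown. Let $\nu$ be the number of unknown dispersions. Let $\cU$ be the set of Gaussian outcomes with unknown variance, and put $g=|\cU|$.

\subsection{Priors}

Under the prior $\Pi$, the weights are $\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha>0$. Independently, the triples $(\mu_k,L_k,R_k)$ are i.i.d.\ with a bounded, compactly supported density. The unknown dispersions are independent of the rest and have a bounded density with compact support in $(0,\infty)^\nu$.

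Gamma variables have all positive moments, so the multiplicative gamma process \cite{BD} gives the factors a continuous positive density. Our results therefore cover the prior of \cite{HK}, with symmetric weights and fixed intercept variance, after restriction to sufficiently large compact sets.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Targets and exponents}

The true density $f_0$ has $K_0$ components, indexed by $c$. They have weights $\pi_c^0>0$, parameters $(\mu_c^0,B_c^0)$, linear predictors $\eta_c^0$ and ranks $r_c=\rank B_c^0$. The true dispersions are $\psi^0$. Except in Corollary~\ref{cor:sel}, we take $K\ge K_0$ and $r\ge\max_cr_c$, and write $m=K-K_0$. All dimensions are fixed, and $|\cdot|$ is the Euclidean or Frobenius norm. The normalized marginal likelihood is
\[
Z_n=\int\prod_{i=1}^n\frac{f_\theta(Y_i\mid X_i)}{f_0(Y_i\mid X_i)}\,\Pi(d\theta).
\]

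\paragraph{Cells and subspaces.}
Assign each fitted component to the true cluster nearest to $(\mu_k,B_k)$, breaking ties by index. The components assigned to $c$ form the \emph{cell} $I_c$, and the one of largest weight is its \emph{leader}. For $k\in I_c$ put $\delta_k=(\mu_k-\mu_c^0,B_k-B_c^0)$. Let $P_k$ and $P_c^0$ be the projectors onto the $r_c$ leading left singular vectors of $B_k$ and $B_c^0$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

\paragraph{Exponents of one cluster.}
Set
\[
h_c=r-r_c,\qquad d_c=q+r_c(p+q-r_c),\qquad w_{ci}=p+q-2r_c+1-2i,
\]
where $1\le i\le\min(p,q)-r_c$. For integers $\ell\ge1$ define
\begin{equation}\label{eq:kappa}
\kappa_c(\ell)=d_c+\sum_i\min(\ell h_c,w_{ci}),\qquad
\lambda_c(\ell)=\frac{\kappa_c(\ell)+\ell\,\kappa_c(1)}4 .
\end{equation}
Here $\kappa_c(\ell)/2$ is the coefficient of \cite{AW} at fitted rank $r_c+\ell h_c$, plus $q/2$ for the intercept. Thus $\lambda_c(\ell)$ is \eqref{eq:intro}. Let $\iota_c(\ell)$ be $1$ if $\ell h_c$ equals some $w_{ci}$, and $0$ otherwise. Put
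\[
\beta_c(1)=\iota_c(1),\qquad \beta_c(\ell)=\iota_c(\ell)+\ell\,\iota_c(1)\quad(\ell\ge2).
\]

\paragraph{Exponents of the mixture.}
For integer vectors $\bl$ with $\ell_c\ge1$ and $\sum_c\ell_c\le K$, let
\[
\lambda(\bl)=\frac{K_0-1+\nu}2+\sum_c\lambda_c(\ell_c)+\frac\alpha2\Bigl(K-\sum_c\ell_c\Bigr).
\]
Let $\lambda$ be the minimum of $\lambda(\bl)$. Call the minimizers \emph{optimal allocations}, and let $\beta$ be the maximum of $\sum_c\beta_c(\ell_c)$ over them. For $m\ge1$ put
\begin{equation}\label{eq:astar}
\alpha_c=\frac{\kappa_c(1)}2+\frac{\kappa_c(m+1)-\kappa_c(1)}{2m},\qquad \alpha_*=\min_c\alpha_c .
\end{equation}
For $m=0$ put $\alpha_*=\infty$.

\begin{proposition}[Closed form and critical value]\label{prop:closed}
We have
\begin{equation}\label{eq:lambda}
\lambda=\frac12\Bigl\{K_0-1+\nu+\sum_c\kappa_c(1)+(K-K_0)\min(\alpha,\alpha_*)\Bigr\}.
\end{equation}
If $\alpha<\alpha_*$, the only optimal allocation is $(1,\dots,1)$. If $\alpha>\alpha_*$, every optimal allocation has $\sum_c\ell_c=K$, and $\ell_c>1$ only if $\alpha_c=\alpha_*$.

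For $m\ge1$, the minimum in \eqref{eq:astar} is attained by a cluster of least rank. It is nonincreasing in $m$, with limit $\min_c\kappa_c(1)/2$. If $r\le\min(p,q)$ and $d=q+r(p+q-r)$ is the dimension of a component, then $\alpha_*\le d/2$, with equality when all true ranks equal $r$.
\end{proposition}

\subsection{Assumptions}\label{sec:ass}

\paragraph{(A1) Design.} The support of $X$ is compact and has nonempty interior.

\paragraph{(A2) Distinct clusters.} For $c\ne c'$, some Gaussian or negative binomial outcome $j$ has $\eta^0_{cj}\ne\eta^0_{c'j}$ as affine functions.

\paragraph{(A3) Nonzero slopes.} If $j$ is binary or $j\in\cU$, column $j$ of every $B_c^0$ is nonzero.

\paragraph{(A4) Unknown Gaussian variances.} $g\,(K-K_0+2)<pK_0$.

\paragraph{(A5) Prior support.} Each $B_c^0$ has a factorization $L_c^0R_c^{0\top}$, with both factors of rank $r_c$, such that the component prior density is bounded away from zero near $(\mu_c^0,L_c^0,R_c^0)$. The dispersion prior density is bounded away from zero near the true value.

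\begin{remark}[Role of (A4)]
The condition is empty when $g=0$. When $g>0$, spreading the Gaussian intercepts within cells can offset a reduced variance. We show that such a spread forces $p$ further constraints on the slopes in every cell. Under (A4), these cost more prior mass than the spread gains. For $p=40$, $K_0=2$ and one Gaussian outcome, (A4) allows $K\le79$.
\end{remark}

\subsection{Marginal likelihood and selection of order and rank}

\begin{theorem}[Exact asymptotics of the marginal likelihood]\label{thm:main}
Assume (A1)--(A5). If $\alpha\ne\alpha_*$, then
\[
\E_0\bigl|\log Z_n+\lambda\log n-\beta\log\log n\bigr|=O(1).
\]
If $\alpha=\alpha_*$, then $\E_0|\log Z_n+\lambda\log n|=O(\log\log n)$.
\end{theorem}

By the chain rule, $-\E_0\log Z_n$ is the sum of the Kullback--Leibler risks of the first $n$ posterior predictive densities. The theorem therefore also determines the cumulative predictive cost of overfitting.

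\begin{corollary}[Joint selection]\label{cor:sel}
Put positive prior probabilities on a finite grid of pairs $(K,r)$ with $r\le\min(p,q)$ that contains $(K_0,\max_cr_c)$. Give each model a prior as in Section~\ref{sec:model}, and assume (A1)--(A5) for those with $K\ge K_0$ and $r\ge\max_cr_c$. Then the posterior probability of $(K_0,\max_cr_c)$ tends to one in probability.
\end{corollary}

\subsection{Posterior behavior on the two sides of the critical value}

In the next two theorems $M_n\to\infty$ is arbitrary. Each conclusion holds with posterior probability tending to one in probability under $f_0$.

\begin{theorem}[Emptying]\label{thm:empty}
Assume (A1)--(A5) and $\alpha<\alpha_*$. The components that are not leaders have total weight at most $M_nn^{-1/2}$. Every cell $I_c$ is nonempty, and its leader $k$ satisfies
\[
|\pi_k-\pi_c^0|+|\delta_k|+|P_k-P_c^0|+|\psi-\psi^0|\le M_nn^{-1/2}.
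\]
\end{theorem}

\begin{theorem}[Splitting and spurious rank]\label{thm:split}
Assume (A1)--(A5) and $\alpha>\alpha_*$.
\begin{enumerate}
\item[(a)] The cell sizes form an optimal allocation. For every $k$, we have $\pi_k\ge1/M_n$ and $|\delta_k|\le M_nn^{-1/4}$.
\item[(b)] If $k\in I_c$ is not the leader, then $|\delta_k|\ge n^{-1/4}/M_n$. If also $0<r_c<p$, then $|P_k-P_c^0|\ge n^{-1/4}/M_n$.
\item[(c)] Suppose $I_c$ has $\ell\ge2$ members and $r_c<\min(r,p,q)$. Then
\[
\max_{k\in I_c}\sigma_{r_c+1}(B_k)\ \begin{cases}\le M_nn^{-1/2}&\text{if }\ell h_c\le|p-q|,\\[2pt] \ge n^{-1/4}/M_n&\text{if }\ell h_c\ge|p-q|+2.\end{cases}
\]
\end{enumerate}
\end{theorem}

In the second case of (c), a rank threshold calibrated to errors of order $n^{-1/2}$ overestimates the rank of some component whose weight is not small.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:astar}. The first three rows use the dimensions of the simulation study in \cite{HK}. A single true cluster of rank one lowers the critical value from $42.5$ to $24.5$. If some cluster has rank zero and $p\ge q+(m+1)r$, then $\alpha_*=q/2+qr$, whatever the value of $p$. The last row shows the dependence on $K$. With $\alpha=41$, one surplus component empties, but two surplus components both stay occupied.

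\begin{table}[ht]
\centering
\caption{Critical Dirichlet parameter $\alpha_*$ with $m$ surplus components. Assumptions (A3) and (A4) hold for all entries when the outcomes are negative binomial, or Gaussian with known variance.}\label{tab}
\smallskip
\begin{tabular}{ccccccc}
\toprule
$(p,q,r)$ & least true rank & $d/2$ & $m=1$ & $m=2$ & $m=4$ & $m\to\infty$\\
\midrule
$(40,3,2)$ & 2 & 42.5 & 42.5 & 42.5 & 42.5 & 42.5\\
$(40,3,2)$ & 1 & 42.5 & 24.5 & 24.5 & 24.5 & 23.5\\
$(40,3,2)$ & 0 & 42.5 & 7.5 & 7.5 & 7.5 & 4.5\\
$(10,10,5)$ & 1 & 42.5 & 42.5 & 40.5 & 36.625 & 30.5\\
\bottomrule
\end{tabular}
\end{table}

Parameter counting is inaccurate for small $\alpha$ as well. Take $p=40$, one outcome of each type, both dispersions unknown, and two true clusters of ranks one and two. Fitting $K=3$ and $r=3$ with $\alpha=1$ gives $\lambda=69.5$. Half the model dimension is $186.5$.

\section{Discussion and Conclusion}\label{sec:disc}

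Under (A1)--(A5), excess rank and excess clusters have an explicit joint cost. With a small Dirichlet parameter both may be overfitted without losing the parametric rate. Excess rank can, however, make it cheaper to duplicate the cluster of least rank, so a Dirichlet parameter below $d/2$ does not guarantee emptying.

Several cases remain open. We have not determined the coefficient of $\log\log n$ at $\alpha=\alpha_*$, or the boundary case $\ell h_c=|p-q|+1$ in Theorem~\ref{thm:split}(c). We make no claim when Gaussian variances are unknown and (A4) fails, or when two true clusters differ only in binary outcomes. Untruncated priors and growing dimensions would need further uniform estimates. Finally, the results concern the exact posterior and not its variational approximation.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model, the prior and the truth. They do not depend on $n$, $\eps$ or the scale variables. We write $\delta_k(x)=\eta_k(x)-\eta_c^0(x)$ for $k\in I_c$, and $\|\cdot\|$ for the supremum norm on the support of $X$. By (A1), this is a norm on polynomials of bounded degree, equivalent to the norm of the coefficients. Put $v_j=\psi_j-\psi_j^0$ for $j\in\cU$, and $v_j=0$ otherwise. Coordinate vectors are denoted by $e_j$.

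\subsection{Step 0: The optimal allocations}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The case $m=0$ is immediate. Let $m\ge1$. The functions $\kappa_c$ and $\lambda_c$ are concave, and $\lambda_c(m+1)-\lambda_c(1)=m\alpha_c/2$. Hence
\[
\lambda(\bl)-\lambda(1,\dots,1)\ge\tfrac12\sum_c(\ell_c-1)(\alpha_c-\alpha),
\]
with equality if every $\ell_c$ is $1$ or $m+1$. This proves \eqref{eq:lambda} and the description of the minimizers. Concavity and boundedness of $\kappa_c$ give the monotonicity and the limit in $m$.

Put $z_i=p+q-2r+1-2i$. Since $\sum_iw_{ci}=(p-r_c)(q-r_c)$, we have $\kappa_c(\ell)=q+pq-\sum_i(z_i+(2-\ell)h_c)_+$. Therefore
\[
\alpha_c=\frac{q+pq}2-\frac1{2m}\sum_{i=1}^{\min(p,q)-r+h_c}\Bigl[(m-1)(z_i+h_c)_++\bigl(z_i-(m-1)h_c\bigr)_+\Bigr].
\]
Each bracket is nonnegative and convex in $h_c$, and by Jensen's inequality it is smallest at $h_c=0$. So $\alpha_c$ is nonincreasing in $h_c\ge0$. At $h_c=0$, formula \eqref{eq:astar} gives $d/2$.
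\end{proof}

\subsection{Step 1: Linear independence for the mixed likelihood}

For a multi-index $\ba$, write $\partial^{\ba}f_c$ for the derivative of $f(y\mid\eta,\psi^0)$ in $\eta$ at $\eta_c^0(x)$. The \emph{binary order} of $\ba$ is the sum of its entries over the binary outcomes. Let NB be the set of negative binomial outcomes.

\begin{lemma}\label{lem:indep}
Assume (A1)--(A3). Take finitely many polynomials $Q_{c,\ba}$, numbers $\zeta_j\in\R$ and $\omega_k\ge0$, and affine maps $\eta_k'$ different from every $\eta_c^0$. Suppose that almost everywhere
\begin{equation}\label{eq:rel}
\sum_{c,\ba}Q_{c,\ba}(x)\,\partial^{\ba}f_c+\sum_{j\in\mathrm{NB}}\zeta_j\,\partial_{\psi_j}f_0+\sum_k\omega_kf(y\mid\eta_k'(x),\psi^0)=0.
\end{equation}
Then all $\zeta_j$, $\omega_k$ and $Q_{c,0}$ vanish, and so does $Q_{c,le_j}$ for every binary $j$ and $l\ge1$. If in addition $Q_{c,\ba}=0$ whenever $\ba$ has binary order at least two, then every $Q_{c,\ba}$ vanishes.
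\end{lemma}

\begin{proof}
By continuity, \eqref{eq:rel} holds for all $y$ and all $x$ in an open set. Group the maps $\eta_c^0$ and $\eta_k'$ by their nonbinary parts. Shrink the open set so that different nonbinary parts take different values at each of its points.

Fix $j\in\mathrm{NB}$, and fix $x$ and all outcomes but $y_j$. Division by $\Gamma(y_j+\psi_j^0)/y_j!$ turns \eqref{eq:rel} into
\[
\zeta_j\,(\Gamma'/\Gamma)(y_j+\psi_j^0)\,E_1(y_j)+E_2(y_j)=0.
\]
Here $E_1>0$, and $E_1,E_2$ are finite combinations of terms $y_j^l\rho^{y_j}$ with $\rho>0$. The ratio $E_2/E_1$ is zero or asymptotic to a multiple of some $y_j^l\rho^{y_j}$, whereas $\Gamma'/\Gamma$ grows logarithmically. Hence $\zeta_j=0$.

Up to a common factor, the derivatives of the nonbinary part of $f$ are polynomials times exponentials in the nonbinary outcomes. Different groups have different exponentials. The derivative with index $\ba'$ has a nonzero multiple of $y^{\ba'}$ as its leading monomial. These functions are linearly independent, so \eqref{eq:rel} splits into one relation in the binary outcomes for each group and each nonbinary index $\ba'$.

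In a group without a true cluster, positivity gives $\omega_k=0$. By (A2), any other group contains exactly one true cluster $c$. Take $\ba'=0$. Summing over the binary outcomes gives $Q_{c,0}=-\sum_k\omega_k$, with $k$ running over the group. For a binary $j$, multiplying by $2y_j-1$ before summing gives, with $T(u)=\tanh(u/2)$,
\[
\sum_{l\ge1}Q_{c,le_j}T^{(l)}(\eta_{cj}^0)+\sum_k\omega_k\bigl\{T(\eta_{kj}')-T(\eta_{cj}^0)\bigr\}=0 .
\]
Suppose $l\ge1$ is the largest index with $Q_{c,le_j}\ne0$. Restrict to a line on which this polynomial is nonzero and $\eta_{cj}^0$ is nonconstant, and continue meromorphically. The function $T^{(l)}(\eta_{cj}^0)$ has infinitely many poles of order $l+1$, while all other terms have poles of order at most $l$. So the polynomial has infinitely many zeros on the complex line, a contradiction.

Only the second sum remains. The constant $1$ and the hyperbolic tangents of nonconstant affine functions, no two equal up to sign, are linearly independent \cite{Sus}. The coefficient of $T(\eta_{cj}^0)$ can vanish only if $\eta_{kj}'=\eta_{cj}^0$ whenever $\omega_k>0$. This holds for every binary $j$, and $\eta_k'\ne\eta_c^0$. Hence all $\omega_k$ vanish, and so does $Q_{c,0}$.

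Under the additional hypothesis, each remaining relation is a linear relation among $1$ and the centered binary outcomes. These are linearly independent.
\end{proof}

\subsection{Step 2: Cell moments control the statistical distance}

Define
\[
D(\theta)=\sum_{j\in\mathrm{NB}}|\psi_j-\psi_j^0|+\sum_c\Bigl\{\Bigl|\sum_{I_c}\pi_k-\pi_c^0\Bigr|+\Bigl|\sum_{I_c}\pi_k\delta_k\Bigr|+\sum_{j=1}^q\Bigl\|\sum_{I_c}\pi_k\delta_{kj}(\cdot)^2+\pi_c^0v_j\Bigr\|\Bigr\}.
\]

\begin{lemma}[Identifiability and inverse bound]\label{lem:inverse}
Assume (A1)--(A3). Any finite mixture of the form in Section~\ref{sec:model} that equals $f_0$ has the true dispersions and the true mixing measure on $(\mu,B)$. There are indicator functions $\varphi_1,\dots,\varphi_N$ such that, on the support of $\Pi$,
\[
\max_{i\le N}|\E_\theta\varphi_i(X,Y)-\E_0\varphi_i(X,Y)|\gtrsim D(\theta).
\]
\end{lemma}

\begin{proof}
At fixed $x$, the log density of a Gaussian outcome is asymptotic to $-y^2/(2\psi_j)$. The mass function of a count outcome is asymptotic to $Cy^{\psi_j-1}\rho^y$ for some $C,\rho>0$. These tails identify $\psi$. Lemma~\ref{lem:indep}, with only terms of order zero, then identifies the mixing measure.

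Let $\varphi_1,\varphi_2,\dots$ be indicators that determine finite signed measures. If the second claim fails, there are $\theta_N$ with
\begin{equation}\label{eq:contra}
\max_{i\le N}|\E_{\theta_N}\varphi_i-\E_0\varphi_i|<D(\theta_N)/N .
\end{equation}
Pass to a convergent subsequence with constant cells. Since $D$ is bounded, the limit has density $f_0$. Thus $\psi\to\psi^0$, and each component is of one of two kinds. It is \emph{near} if $\delta_k\to0$. Otherwise it is \emph{far}: then $\pi_k\to0$, and $\eta_k$ tends to a map $\eta_k'$ different from every $\eta_c^0$.

Let $M_{c,\ba}(x)$ be the coefficient of $z^{\ba}$ in
\[
\sum_{k\in I_c\text{ near}}\pi_k\exp\Bigl\{\delta_k(x)^\top z+\tfrac12\sum_jv_jz_j^2\Bigr\}-\pi_c^0,
\]
and let $M=\sum_c\sum_{\ba}\|M_{c,\ba}\|$, summed over indices of total order at most $2K$. We claim that
\begin{equation}\label{eq:high}
|v|^K+\sum_{k\text{ near}}\pi_k|\delta_k|^{2K}\lesssim M .
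\end{equation}
Fix $c$, $j$ and a support point $x$. Keep only the variable $z_j$, and multiply the series by $e^{-v_jz_j^2/2}$. This gives
\begin{equation}\label{eq:mom}
\sum_{k\in I_c\text{ near}}\pi_k\delta_{kj}(x)^l=\pi_c^0\gamma_l(-v_j)+O(M),\qquad 0\le l\le2K,
\end{equation}
where the polynomial $\gamma_l(s)$ is the $l$th moment of $\mathcal N(0,s)$ for $s\ge0$. If $v_j\ge0$, the case $l=2$ gives $v_j\lesssim M$. If $v_j<0$, apply \eqref{eq:mom} to the square of the monic polynomial whose roots are the $K'\le K$ numbers $\delta_{kj}(x)$. The left side vanishes. By expansion in Hermite polynomials, the Gaussian mean of that square is at least $K'!\,|v_j|^{K'}$. In both cases $|v_j|^K\lesssim M$. The case $l=2K$, at $p+1$ affinely independent points $x$, completes the proof of \eqref{eq:high}.

Put $\Delta=M+\sum_{\mathrm{NB}}|\psi_j-\psi_j^0|+\sum_{k\text{ far}}\pi_k$, so that $0<D(\theta_N)\lesssim\Delta$. The kernel $f$ is a smooth map from $(\eta,\psi)$ into $L^1$, and $\partial_{\psi_j}f=\frac12\partial_{\eta_j}^2f$ for Gaussian $j$. Expand first to order one in the count dispersions. Then expand each near component to weighted order $2K$, giving $\delta_k$ weight one and $v$ weight two. Its remainder is $O\{\pi_k(|\delta_k|+|v|^{1/2})^{2K+1}\}$, which is $o(\Delta)$ by \eqref{eq:high}. Hence, in $L^1$,
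\[
f_{\theta_N}-f_0=\sum_{c,\ba}M_{c,\ba}\partial^{\ba}f_c+\sum_{\mathrm{NB}}(\psi_j-\psi_j^0)\partial_{\psi_j}f_0+\sum_{k\text{ far}}\pi_kf(\cdot\mid\eta_k',\psi^0)+o(\Delta).
\]
Divide by $\Delta$ and take a subsequential limit. By \eqref{eq:contra}, we obtain a relation \eqref{eq:rel} whose coefficients have total norm one.

The first part of Lemma~\ref{lem:indep} gives $\|M_{c,2e_j}\|=o(\Delta)$ for binary $j$. For such $j$ we have $M_{c,2e_j}=\frac12\sum_k\pi_k\delta_{kj}^2$, summed over the near components of $I_c$. Every $M_{c,\ba}$ of binary order at least two is bounded by a multiple of the sum of these quantities, so it too is $o(\Delta)$. The second part of the lemma now shows that all limiting coefficients vanish, a contradiction.
\end{proof}

For a small fixed $\rho_0>0$, let $\cB_\eps$ be the set on which every $|\delta_k|\le\rho_0$ and
\[
|\psi-\psi^0|+\sum_c\Bigl\{\Bigl|\sum_{I_c}\pi_k-\pi_c^0\Bigr|+\Bigl|\sum_{I_c}\pi_k\delta_k\Bigr|+\sum_{I_c}\pi_k|\delta_k|^2\Bigr\}\le\eps .
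\]

\begin{lemma}[Kullback--Leibler control]\label{lem:kl}
For small $\eps$ and $\theta\in\cB_\eps$, we have $D(\theta)\lesssim\eps$ and $\KL(f_0\|f_\theta)\lesssim\eps^2$.
\end{lemma}

\begin{proof}
The first bound is immediate. Let $s(y)$ be one plus the sum of the squared Gaussian outcomes and of the counts. Within distance $\rho_0$ of the parameters of cluster $c$, the kernel is at least $f_ce^{-C\rho_0s}$. On the same set, its derivatives of order at most two are at most $Cs^2f_ce^{C\rho_0s}$ in size. Taylor's formula gives $|f_\theta-f_0|\lesssim\eps s^2e^{C\rho_0s}f_0$, and we also have $f_\theta\gtrsim e^{-C\rho_0s}f_0$. Thus
\[
\KL(f_0\|f_\theta)\le\int\frac{(f_0-f_\theta)^2}{f_\theta}\lesssim\eps^2\,\E_0\bigl[s^4e^{3C\rho_0s}\bigr],
\]
and the expectation is finite for small $\rho_0$.
\end{proof}

\subsection{Step 3: The prior near a true component}

Fix $c$. Choose orthonormal bases in which $B_c^0$ vanishes outside an invertible upper left block $B_{11}^0$ of size $r_c$. For $B$ near $B_c^0$, use the coordinates
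\[
\xi=(\mu-\mu_c^0,\ B_{11}-B_{11}^0,\ B_{12},\ B_{21})\in\R^{d_c},\qquad W=B_{22}-B_{21}B_{11}^{-1}B_{12}.
\]
The intercept stays in its original basis. Write $\xi^B$ for the three matrix blocks of $\xi$. Then
\begin{equation}\label{eq:chart}
B_{22}=W+O(|\xi^B|^2),\qquad |B-B_c^0|\asymp|\xi^B|+|W|,\qquad \sigma_{r_c+1}(B)\asymp|W|,
\end{equation}
the last by block elimination when $r_c<\min(p,q)$. Let $\mathcal W_c$ be the law of $UV^\top$, where $U$ and $V$ are independent standard Gaussian matrices of sizes $(p-r_c)\times h_c$ and $(q-r_c)\times h_c$. The next lemma is the usual reduction to true rank zero \cite{AW}.

\begin{lemma}\label{lem:chart}
For some $\rho_1>0$, the prior law of $(\xi,W)$ on $\{|B-B_c^0|\le\rho_1\}$ is at most a constant times $\mathrm{Leb}\otimes\mathcal W_c$. Under (A5), it is at least a positive constant times the law of $(\xi,UV^\top)$ with $\xi,U,V$ independent and uniform on small balls about zero.
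\end{lemma}

\begin{proof}
At any factorization of $B_c^0$, the first $r_c$ rows $L_1$ of $L$ are linearly independent. Complete them with fixed rows to a square matrix $\Gamma$, which is invertible nearby, and write
\[
L\Gamma^{-1}=\begin{pmatrix}I&0\\A&U\end{pmatrix},\qquad
\Gamma R^\top=\begin{pmatrix}B_{11}&B_{12}\\Z&Z'\end{pmatrix},\qquad V^\top=Z'-ZB_{11}^{-1}B_{12}.
\]
Then $B_{21}=AB_{11}+UZ$ and $W=UV^\top$. So $(L_1,Z,\xi^B,U,V)$ is a smooth local coordinate system for $(L,R)$.

For small $\rho_1$, finitely many relatively compact charts of this kind cover the part of the prior support where $|B-B_c^0|\le\rho_1$. In each chart the prior density and the coordinates are bounded. Integrating out $(L_1,Z)$ gives the upper bound. At the factorization in (A5) we have $U=V=0$, which gives the lower bound.
\end{proof}

\subsection{Step 4: Sums of matrix products at two scales}

In this step $a\ge b\ge1$ and $h\ge1$ are integers. The matrices $W_k=U_kV_k^\top$ are independent, with independent standard Gaussian factors of sizes $a\times h$ and $b\times h$. Put
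\[
w_i=a+b+1-2i\quad(i\le b),\qquad \chi(H)=\sum_i\min(H,w_i),\qquad \iota(H)=\ind\{H\in\{w_1,\dots,w_b\}\}.
\]
Let $\Psi_H(A)=\det(I+A^\top A)^{-H/2}$. Integrating first over $V_k$ and then over $U_k$ gives
\begin{equation}\label{eq:cf}
\E\,e^{\mathrm i\langle A,W_k\rangle}=\Psi_h(A).
\end{equation}
Lebesgue measure on $a\times b$ matrices induces on the ordered singular values a constant multiple of the density \cite{Mui}
\begin{equation}\label{eq:svd}
\prod_i\sigma_i^{a-b}\prod_{i<l}(\sigma_i^2-\sigma_l^2)\le\prod_i\sigma_i^{w_i-1}.
\end{equation}
The two sides are comparable wherever $\sigma_i\ge2\sigma_{i+1}$ for all $i<b$.

For an integer $H\ge1$ and a fixed $\rho>0$, it follows that
\begin{equation}\label{eq:one}
\int_{|\Xi|\le\rho}\Psi_H(t\Xi)\,d\Xi\asymp t^{-\chi(H)}(1+\log t)^{\iota(H)},\qquad t\ge1.
\end{equation}
Indeed, \eqref{eq:svd} bounds the integral by a multiple of $\prod_i\int_0^\rho\sigma^{w_i-1}(1+t^2\sigma^2)^{-H/2}d\sigma$, which has this order. For the lower bound we may take $\rho\le1$ and $t$ large. It is then enough to integrate over the region
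\begin{equation}\label{eq:region}
\sigma_i\in\begin{cases}\rho4^{-i}[1,2]&\text{if }w_i>H,\\ [\,2/t,\ \rho4^{-i}\,]&\text{if }w_i=H,\\ t^{-1}\rho4^{-i}[1,2]&\text{if }w_i<H,\end{cases}
\end{equation}
on which consecutive singular values differ by a factor of at least two.

\begin{lemma}[Averaging around a shifted matrix]\label{lem:shift}
Let $F_t(A)=\int_{|G|\le1}\Psi_h\{t(A+G)\}\,dG$. Uniformly in $A$ and $t\ge1$,
\begin{equation}\label{eq:Fup}
F_t(A)\lesssim t^{-\chi(h)}\,\Psi_h(A)\prod_i\bigl(1+\ind\{w_i=h,\ \sigma_i(A)<2\}\log t\bigr).
\end{equation}
Suppose that, for some $0\le s\le b$, we have $\sigma_i(A)\ge2$ and $w_i>h$ for all $i\le s$, and $\sum_{i>s}\sigma_i(A)^2\le1/16$. Then
\begin{equation}\label{eq:Flow}
F_t(A)\gtrsim t^{-\chi(h)}\,\Psi_h(A)\,(1+\log t)^{\iota(h)}.
\end{equation}
\end{lemma}

\begin{proof}
By rotation invariance take $A=\diag(A_1,A_2)$, where the square block $A_1$ holds the $s$ singular values that are at least $2$. For $|G|\le1$, the matrix $A_1+G_{11}$ has singular values at least $1$ and comparable to those of $A_1$. Row and column operations that are bounded and have bounded inverses turn $A+G$ into $\diag(A_1+G_{11},S)$, where
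\[
S=A_2+G_{22}-G_{21}(A_1+G_{11})^{-1}G_{12}.
\]
Such operations change singular values by bounded factors. Therefore
\[
\Psi_h\{t(A+G)\}\asymp t^{-hs}\,\Psi_h(A)\,\Psi_h(tS).
\]
Given the other blocks, $S$ is a translate of $G_{22}$ and lies in a fixed ball. Apply \eqref{eq:one} in dimensions $(a-s,b-s)$, where the numbers $w_i$ are replaced by $w_{s+1},\dots,w_b$. Since $hs\ge\sum_{i\le s}\min(h,w_i)$, we get \eqref{eq:Fup}.

Under the extra hypotheses, $hs=\sum_{i\le s}\min(h,w_i)$. Moreover, $|G|\le1$ whenever $G_{11}$, $G_{12}$, $G_{21}$ and $S$ all have norm at most $1/4$. The lower bound in \eqref{eq:one} then gives \eqref{eq:Flow}.
\end{proof}

For $t_1\ge\dots\ge t_J\ge1$, put $\tau_k=\log t_k$, $\tau_{J+1}=0$, $y_k=\tau_k-\tau_{k+1}$ and
\[
\mathcal L(y)=(1+\tau_1)^{\iota(h)}\prod_{k=2}^J(1+\tau_k)^{\iota(h)}(1+y_k)^{\iota(kh)}.
\]

\begin{proposition}[Two-scale small-ball estimate]\label{prop:two}
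Fix $C\ge1$, and let $\mathcal A$ be the event $\{|\sum_kt_k^2W_k|\le C,\ \max_kt_k|W_k|\le C\}$.
\begin{enumerate}
\item[(a)] Uniformly in the $t_k$,
\[
\Prob(\mathcal A)\lesssim\mathcal L(y)\exp\Bigl\{-\sum_{\ell=1}^Jy_\ell\bigl[\chi(\ell h)+\ell\chi(h)\bigr]\Bigr\}.
\]
\item[(b)] If all $t_k$ equal a large $t$, the reverse inequality holds. It remains true if $\mathcal A$ is intersected with the event that the factors lie in a fixed ball about zero.
\item[(c)] Let $J\ge2$ and let all $t_k=t\to\infty$. Conditionally on $\mathcal A$, the variable $t^2\max_k|W_k|$ is tight if $Jh\le a-b$. The variable $(t\max_k|W_k|)^{-1}$ is tight if $Jh\ge a-b+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\Xi,G_1,\dots,G_J$ be independent. Take each to be the difference of two independent uniform points in the ball of radius $1/(2C)$. Their density is bounded and supported in the unit ball. Their characteristic function is nonnegative, and it is at least $1/2$ on the ball of radius $C$. By \eqref{eq:cf},
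\begin{equation}\label{eq:fourier}
\Prob(\mathcal A)\le2^{J+1}\,\E\exp\Bigl\{\mathrm i\sum_k\langle t_k^2\Xi+t_kG_k,W_k\rangle\Bigr\}\lesssim\int_{|\Xi|\le1}\prod_kF_{t_k}(t_k\Xi)\,d\Xi .
\end{equation}
Insert \eqref{eq:Fup} and \eqref{eq:svd}, write $\sigma_i(\Xi)=e^{-x}$, and drop the ordering of the singular values. The integral factorizes, and
\[
\Prob(\mathcal A)\lesssim e^{-\chi(h)\sum_k\tau_k}\prod_{i=1}^b\int_0^\infty e^{-u_i(x)}\prod_k\bigl(1+\tau_k\ind\{w_i=h,\ x>\tau_k-\log2\}\bigr)\,dx,
\]
where $u_i(x)=w_ix+h\sum_k(\tau_k-x)_+$.

The function $u_i$ is convex. Its slope is the integer $w_i-\ell h$ on $(\tau_{\ell+1},\tau_\ell)$, and $w_i$ beyond $\tau_1$. Hence its minimum is $u_i^*=\sum_\ell y_\ell\min(w_i,\ell h)$, and
\[
\int_0^\infty e^{-u_i}\le e^{-u_i^*}\Bigl(2+\sum_\ell y_\ell\ind\{w_i=\ell h\}\Bigr).
\]
If $w_i=h$, then $u_i^*=h\tau_1$ and $u_i(x)\ge hx$. The integral of $e^{-u_i}$ over $x>\tau_1-\log2$ is then $O(e^{-u_i^*})$. So for this index the whole integral, logarithmic factors included, is $O\{e^{-u_i^*}\prod_k(1+\tau_k)\}$. Multiplying over $i$ and using $\sum_k\tau_k=\sum_\ell\ell y_\ell$ proves (a).

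(b) The function $N=t^4|\sum_kW_k|^2+t^2\sum_k|W_k|^2$ is homogeneous of degree four in the vector $z$ of all factor entries. Fix $\rho>0$, and let $v_t$ be the volume of $\{N\le1,\ |z|\le\rho\}$, a subset of $\mathcal A$. For $s\ge1$, the set $\{N\le s^4,\ |z|\le s\rho\}$ has volume $s^{\dim z}v_t$. Summing over integer $s$ gives $\E e^{-N/2}\lesssim v_t$. It therefore suffices to bound $\E e^{-N/2}$ from below.

With $\Xi$ and $G_k$ now standard Gaussian, \eqref{eq:cf} gives the identity
\[
\E e^{-N/2}=\E\prod_k\Psi_h\{t(t\Xi+G_k)\}.
\]
For $J=1$, apply \eqref{eq:one} at scale $t\sqrt{1+t^2}$. For $J\ge2$, restrict to $|G_k|\le1$ and to $\Xi$ in the region \eqref{eq:region} with $H=Jh$ and $\rho=1/4$. There $A=t\Xi$ satisfies the hypotheses of \eqref{eq:Flow} with $s=\#\{i:w_i\ge Jh\}$. Since $\Psi_h^J=\Psi_{Jh}$,
\[
\E e^{-N/2}\gtrsim t^{-J\chi(h)}(\log t)^{J\iota(h)}\cdot t^{-\chi(Jh)}(\log t)^{\iota(Jh)},
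\]
which is the required bound.

(c) Suppose $Jh\le a-b$. Then $Jh<w_b$, so $\Prob(\mathcal A)\asymp t^{-2Jhb}$. Write $\sum_kW_k=UV^\top$ with $U=(U_1,\dots,U_J)$ and $V=(V_1,\dots,V_J)$. Computing the volume of an ellipsoid in $V$ gives
\[
\Prob(\mathcal A\mid U)\lesssim t^{-2Jhb}\det(U^\top U)^{-b/2}.
\]
The determinant is a product of independent chi-squared variables, each with at least $a-Jh+1>b$ degrees of freedom. Its power $-b/2$ is therefore integrable, and $|U|/\sigma_{Jh}(U)$ is tight given $\mathcal A$. On $\mathcal A$ we have $|W_k|\le|U||V|\le Ct^{-2}|U|/\sigma_{Jh}(U)$.

Suppose $Jh\ge a-b+2$. Then $Jh>w_b$, and so $J\chi(h)>\chi(Jh)$. Let $1\le s\le t$. The argument for \eqref{eq:fourier}, with $stG_k$ in place of $t_kG_k$, gives
\[
\Prob\bigl(\mathcal A,\ \max_k st|W_k|\le C\bigr)\lesssim\int_{|\Xi|\le1}F_{st}(t\Xi/s)^J\,d\Xi\lesssim s^{\chi(Jh)-J\chi(h)}\,\Prob(\mathcal A).
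\]
The last step uses \eqref{eq:Fup}, \eqref{eq:one} and (b). Taking $s$ large proves tightness.
\end{proof}

\subsection{Step 5: Exact prior mass of moment neighborhoods}

We apply Proposition~\ref{prop:two} to cluster $c$ with $\{a,b\}=\{p-r_c,q-r_c\}$ and $h=h_c$, transposing if needed. Then $\kappa_c(\ell)=d_c+\chi(\ell h)$, $\iota_c(\ell)=\iota(\ell h)$ and $a-b=|p-q|$. If $b=0$ or $h=0$, then $W=0$, and parts (a) and (b) hold trivially with $\chi=\iota=0$. Put $\mathcal V(\eps)=\eps^{2\lambda}\log^\beta(1/\eps)$.

\begin{proposition}\label{prop:mass}
Assume (A1)--(A5), and let $\eps\to0$.
\begin{enumerate}
\item[(a)] $\Pi(\cB_\eps)\gtrsim\mathcal V(\eps)$.
\item[(b)] If $\alpha\ne\alpha_*$, then $\Pi(D\le\eps)\asymp\mathcal V(\eps)$. If $\alpha=\alpha_*$, the upper bound holds with some fixed power of the logarithm.
\item[(c)] If $\alpha<\alpha_*$, then $\pi_k/\eps$ is tight under $\Pi(\cdot\mid D\le\eps)$ for every nonleader.
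\item[(d)] If $\alpha>\alpha_*$, then under $\Pi(\cdot\mid D\le\eps)$ the cell sizes are optimal with probability tending to one. The variables $1/\pi_k$ and $|\delta_k|/\sqrt\eps$ are tight. So is $\sqrt\eps/|\xi_{ki}|$ for every coordinate $i$ of every nonleader. In a cell of size $\ell\ge2$ with $r_c<\min(r,p,q)$, the variable $\max_k|W_k|/\eps$ is tight if $\ell h_c\le|p-q|$, and $\sqrt\eps/\max_k|W_k|$ is tight if $\ell h_c\ge|p-q|+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Lower bound.} Take an optimal allocation $\bl$ that attains $\beta$. Give cluster $c$ exactly $\ell_c$ components, with weights at least $\pi_c^0/(2K)$ and total weight within $K\eps$ of $\pi_c^0$. Give the remaining components weights at most $\eps$, and place them within $\rho_0$ of the first true cluster. These requirements have probability $\gtrsim\eps^{K_0-1+\alpha(K-\sum\ell_c)}$. Requiring $|\psi-\psi^0|\le\eps$ costs a factor of order $\eps^\nu$.

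For the $\ell_c$ components of cluster $c$, require
\[
|\xi_k|+|W_k|\lesssim\sqrt\eps,\qquad \Bigl|\sum_k\pi_k\xi_k\Bigr|+\Bigl|\sum_k\pi_kW_k\Bigr|\lesssim\eps .
\]
The conditions on $\xi$ have volume $\asymp\eps^{d_c(\ell_c+1)/2}$. For those on $W$, absorb $\pi_k$ into $U_k$ and use Proposition~\ref{prop:two}(b) with $t=\eps^{-1/2}$. By Lemma~\ref{lem:chart}, the cluster contributes at least a multiple of $\eps^{2\lambda_c(\ell_c)}\log^{\beta_c(\ell_c)}(1/\eps)$. By \eqref{eq:chart}, the resulting set lies in $\cB_{C\eps}$. This proves (a). With Lemma~\ref{lem:kl} it also proves the lower bound in (b).

\smallskip
\emph{Reduction to heavy components.} Suppose $D\le\eps$. The terms of $D$ that are quadratic in $x$ give $\sum_{I_c}\pi_k|B_k-B_c^0|^2\lesssim\eps$. Call $k$ \emph{heavy} if $\pi_k\ge C_0\eps$, where $C_0\ge1$ is so large that Lemma~\ref{lem:chart} applies to every heavy component. By compactness, deleting the other components changes every term of $D$ by $O(\eps)$.

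Fix the set of heavy components, their cells, and the order of their weights within cells. There are finitely many such patterns. Let $J_c\ge1$ be the number of heavy components in $I_c$. Within one cell, label them $1,\dots,J$ by decreasing weight, so that $\pi_1\ge\pi_c^0/(2K)$. Put $t_k=\sqrt{\pi_k/\eps}$.

For $j\in\cU$ write $u_{kj}=\mu_{kj}-\mu_{cj}^0$, and let $\xi_k^\circ$ be $\xi_k$ without these coordinates. Comparing coefficients in $D$ and using \eqref{eq:chart}, we get
\begin{gather}
\Bigl|\sum_k\pi_k\xi_k\Bigr|+\Bigl|\sum_k\pi_kW_k\Bigr|+\sum_k\pi_k\bigl(|\xi_k^\circ|^2+|W_k|^2\bigr)\lesssim\eps,\label{eq:c1}\\
\Bigl|\sum_k\pi_ku_{kj}^2+\pi_c^0v_j\Bigr|+\Bigl|\sum_k\pi_ku_{kj}(B_k-B_c^0)e_j\Bigr|\lesssim\eps\qquad(j\in\cU).\label{eq:c2}
\end{gather}

\smallskip
\emph{Dispersions and regular coordinates.} Fix the weights and the $W_k$. Let $S=\max\{1,\max_j|v_j/\eps|^{1/2}\}$, and restrict $S$ to a dyadic interval. The dispersions then occupy volume $O(\eps^\nu S^{2g})$.

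In each cell replace $\xi_1$ by $\sum_k\pi_k\xi_k$. The Jacobian is of order one, and the new variable occupies volume $O(\eps^{d_c})$. For $k\ge2$ we have $|\xi_k^\circ|\lesssim1/t_k$ and $|u_{kj}|\lesssim S/t_k$. There are at most $m$ heavy nonleaders, so the total volume is at most a multiple of
\begin{equation}\label{eq:reg}
S^{g(m+2)}\;\eps^\nu\prod_c\Bigl(\eps^{d_c}\prod_{k=2}^{J_c}t_k^{-d_c}\Bigr).
\end{equation}

When $S$ exceeds a large constant, this bound improves by the factor $S^{-pK_0}$. To see this, let $j\in\cU$ attain the maximum in $S$. By \eqref{eq:c2}, $\sum_k\pi_ku_{kj}^2\gtrsim S^2\eps$ in every cell. By \eqref{eq:c1}, $\sum_k\pi_ku_{kj}=O(\eps)$. So every cell contains some $k_*\ge2$ with $\pi_{k_*}(u_{k_*j}-u_{1j})^2\gtrsim S^2\eps$. Subtracting $u_{1j}$ times the mean constraint from the second sum in \eqref{eq:c2} gives
\begin{equation}\label{eq:c3}
\sum_{k\ge2}\pi_k(u_{kj}-u_{1j})(B_k-B_c^0)e_j=O(\eps).
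\end{equation}
By \eqref{eq:chart}, $(B_k-B_c^0)e_j=T\xi_k^B+T'W_k+O(|\xi_k^B|^2)$ for fixed linear maps $T$ and $T'$. The quadratic errors contribute $O(\eps)$ to \eqref{eq:c3}. By (A3), $e_j$ has a nonzero projection on the row space of $B_c^0$. Varying $B_{11}$ and $B_{21}$ then shows that $T$ maps onto $\R^p$.

Thus, given all other variables, \eqref{eq:c3} confines $T\xi_{k_*}^B$ to a ball of radius
\[
O\bigl(\eps/(\pi_{k_*}|u_{k_*j}-u_{1j}|)\bigr)=O\bigl(1/(St_{k_*})\bigr).
\]
This gains a factor $S^{-p}$ in each cell. By (A4), $S^{g(m+2)-pK_0}$ is summable over dyadic $S$. Hence \eqref{eq:reg} with $S=1$ bounds the total volume, and the part with $S>s$ is smaller by a factor $O(1/s)$.

\smallskip
\emph{Singular coordinates and weights.} By \eqref{eq:c1}, the $W_k$ of each cell lie in an event $\mathcal A$ as in Proposition~\ref{prop:two}. By Lemma~\ref{lem:chart}, part (a) of that proposition bounds their mass. Put $\Lambda=\frac12\log(1/\eps)$. Since $\tau_1=\Lambda+O(1)$, we may replace $\tau_1$ by $\Lambda$ in that bound.

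The leaders' weights are bounded below. Given the other weights, they occupy volume $O(\eps^{K_0-1})$ in the simplex. Each light component contributes $O(\eps^\alpha)$. Each heavy nonleader contributes $\pi_k^{\alpha-1}d\pi_k=2e^{-2\alpha(\Lambda-\tau_k)}d\tau_k$. In the variables $y_\ell$,
\[
\sum_{k\ge2}(\Lambda-\tau_k)=\sum_\ell(J-\ell)y_\ell,\qquad
\eps^{d_c}\prod_{k\ge2}t_k^{-d_c}=\exp\Bigl\{-d_c\sum_\ell(\ell+1)y_\ell\Bigr\}.
\]
The pattern therefore has prior mass at most a multiple of
\begin{equation}\label{eq:simplex}
\eps^{K_0-1+\nu+\alpha(K-\sum J_c)}\prod_c\int_{\substack{y\ge0\\ \sum y_\ell=\Lambda}}\exp\Bigl\{-4\sum_{\ell=1}^{J_c}y_\ell\Bigl[\lambda_c(\ell)+\frac\alpha2(J_c-\ell)\Bigr]\Bigr\}\mathcal L_c(y)\,dy .
\end{equation}
Here $\mathcal L_c$ is the factor $\mathcal L$ for cluster $c$. For $J_c=1$ the integral is evaluation at $y_1=\Lambda$.

The exponent is linear on each simplex. So \eqref{eq:simplex} is at most $\eps^{2\min\lambda(\bl)}$ times a power of $\Lambda$, where the minimum is over $\bl$ with all $\ell_c\le J_c$. This proves (b) for $\alpha=\alpha_*$. It also shows that a pattern has mass $o(\mathcal V(\eps))$ unless one of these $\bl$ is optimal.

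Let $\alpha\ne\alpha_*$, and suppose one of them is optimal. By Proposition~\ref{prop:closed} it is unique: $\ell_c=1$ for all $c$ if $\alpha<\alpha_*$, and $\ell_c=J_c$ with $\sum_cJ_c=K$ if $\alpha>\alpha_*$. In cell $c$, the integrand then decays exponentially in every $y_\ell$ with $\ell\ne\ell_c$. Since $\tau_k=\sum_{\ell\ge k}y_\ell$, the factor $\mathcal L_c$ is at most $\Lambda^{\beta_c(\ell_c)}$ times a polynomial in those variables. Hence \eqref{eq:simplex} is $O(\mathcal V(\eps))$, which completes (b).

\smallskip
\emph{Tightness.} The same estimates show that $S$ and the $y_\ell$ with $\ell\ne\ell_c$ are tight given $D\le\eps$. If $\alpha<\alpha_*$, this makes $\tau_k$ tight for $k\ge2$, which proves (c).

If $\alpha>\alpha_*$, all components are heavy and the cell sizes are optimal, with conditional probability tending to one. The variables $\Lambda-\tau_k$ are tight, and hence so are $1/\pi_k$ and $|\delta_k|/\sqrt\eps$. We may therefore restrict $S$ and the $1/\pi_k$ to bounded sets. Confining one coordinate of a nonleader's $\xi_k$ to an interval of length $\sqrt\eps/s$ then multiplies \eqref{eq:reg} by $O(1/s)$. The statements about $W_k$ follow from Proposition~\ref{prop:two}(c) after absorbing $\pi_k$ into $U_k$, because the density of $\pi_kU_k$ is at most a constant times that of $U_k$. This proves (d).
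\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the marginal likelihood}

\begin{proof}
Let $\alpha\ne\alpha_*$, $\eps_n=n^{-1/2}$ and $\mathcal V_n=\mathcal V(\eps_n)$. Restrict the integral $Z_n$ to $\cB_{\eps_n}$ and apply Jensen's inequality. Lemma~\ref{lem:kl} and Proposition~\ref{prop:mass}(a) give
\begin{equation}\label{eq:jensen}
\E_0\log(Z_n/\mathcal V_n)\ge-C.
\end{equation}

Take the indicators of Lemma~\ref{lem:inverse}. For $u>0$, let $\mathcal E_u$ be the event that each of their sample means is within $\sqrt{u/n}$ of its true mean. Hoeffding's inequality and the bound $(s-s')_+^2\ge s^2/2-s'^2$ for $s,s'\ge0$ give, for some $c_1>0$,
\[
\Prob_0(\mathcal E_u^{\rm c})\le2Ne^{-2u},\qquad \Prob_\theta(\mathcal E_u)\le e^{2u-c_1nD(\theta)^2}.
\]
Write $Z_n(A)$ for the integral defining $Z_n$, restricted to $A$. By a change of measure,
\begin{equation}\label{eq:test}
\E_0\bigl[\ind_{\mathcal E_u}Z_n(A)\bigr]\le e^{2u}\int_Ae^{-c_1nD^2}\,d\Pi .
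\end{equation}
Proposition~\ref{prop:mass}(b) implies
\begin{equation}\label{eq:shell}
\Pi(D\le s\eps_n)\lesssim s^{2\lambda}\mathcal V_n\qquad\text{for all }s\ge1,
\end{equation}
the bound being trivial when $s\eps_n$ is not small. Summing over integer $s$ gives $\int e^{-c_1nD^2}d\Pi\lesssim\mathcal V_n$. By Markov's inequality, $\Prob_0(Z_n>e^{4u}\mathcal V_n)\lesssim e^{-2u}$. So the positive part of $\log(Z_n/\mathcal V_n)$ has bounded mean, and by \eqref{eq:jensen} so does its negative part.

If $\alpha=\alpha_*$, then \eqref{eq:jensen} is unchanged, and \eqref{eq:shell} holds with an extra power of $\log n$. The same argument gives the error $O(\log\log n)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sel}: joint selection}

\begin{proof}
Suppose $K<K_0$ or $r<\max_cr_c$. By Lemma~\ref{lem:inverse}, the model does not contain $f_0$. By compactness, the means of finitely many indicators separate it uniformly from $f_0$. The argument for \eqref{eq:test} then gives $Z_n=O_P(e^{-c_2n})$ for some $c_2>0$.

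Among the other models, \eqref{eq:lambda} is uniquely minimized at $(K_0,\max_cr_c)$. Indeed, its last term is positive when $K>K_0$, and each $\kappa_c(1)$ is nondecreasing in $r$. For a cluster of maximal rank, $\kappa_c(1)>d_c$ whenever $r_c<r\le\min(p,q)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:empty} and~\ref{thm:split}: the two phases}

\begin{proof}
Suppose sets $A_n$ satisfy $\Pi(A_n\mid D\le s\eps_n)\to0$ for every fixed $s\ge1$. Then \eqref{eq:shell} gives $\int_{A_n}e^{-c_1nD^2}d\Pi=o(\mathcal V_n)$. By \eqref{eq:test}, $Z_n(A_n)=o_P(\mathcal V_n)$. Theorem~\ref{thm:main} gives $\mathcal V_n/Z_n=O_P(1)$, so the posterior probability of $A_n$ tends to zero in probability. It therefore suffices to prove each conclusion under the prior conditioned on $D\le\eps$, with $\eps=s\eps_n$.

Let $\alpha<\alpha_*$. By Proposition~\ref{prop:mass}(c), the nonleaders have total weight $O_P(\eps)$. Removing them from the terms of $D$ shows, in turn, that the leaders' weights, their parameters and the dispersions are within $O_P(\eps)$ of the truth. Since $\sigma_{r_c}(B_c^0)>0$ when $r_c\ge1$, the rank-$r_c$ singular projectors are Lipschitz near $B_c^0$. This proves Theorem~\ref{thm:empty}.

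Let $\alpha>\alpha_*$. Proposition~\ref{prop:mass}(d) and \eqref{eq:chart} give all of Theorem~\ref{thm:split} except the bound on $P_k$. Let $Q_k$ and $Q_c^0$ be the right singular projectors of rank $r_c$. We have $B_k=P_kB_k+(I-P_k)B_k(I-Q_k)$. The block $(B_k)_{21}$ has the same norm as $(I-P_c^0)B_kQ_c^0$, so
\[
|(B_k)_{21}|\lesssim|P_k-P_c^0|+|(I-P_k)B_k|\,|Q_k-Q_c^0|\lesssim|P_k-P_c^0|+|\delta_k|^2 .
\]
When $0<r_c<p$, this block contains at least one coordinate of $\xi_k$. For a nonleader, $\sqrt\eps/|(B_k)_{21}|$ is therefore tight, while $|\delta_k|^2=O_P(\eps)$. Hence $\sqrt\eps/|P_k-P_c^0|$ is tight.
\end{proof}

\end{document}
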